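# Time optimal Navier–Stokes blowup from rest under an energy budget occurs at a single point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of making a three-dimensional Navier–Stokes flow blow up in the shortest time is studied on the torus and in the whole space. The control is a body force that acts on the whole domain, subject to a budget on its space-time $L^2$ norm. Nothing is assumed about the rate or the profile of the singularity. Every optimal control is shown to satisfy Pontryagin's maximum principle, with an adjoint state that tends to zero, as a distribution, at the blowup time. The main result is that, if the fluid starts from rest, every optimal flow has exactly one singular point at its blowup time. For any other smooth initial velocity, the same holds for all budgets outside a set of Hausdorff dimension at most $1/2$. Optimal controls exist on the torus whenever the budget allows blowup, and in the whole space for a fluid at rest. In the latter case they are the extremizers of a sharp lower bound for the lifespan.

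## 1. Introduction.

We study the controlled Navier–Stokes system

$$
\begin{cases} y_t-\Delta y+y\cdot\nabla y+\nabla p=u,\quad \operatorname{div}y=0, & t>0,\ x\in\Omega,\\ y(0)=y_0,\end{cases}\tag{1.1}
$$

where the state $y$ is the velocity and the control $u$ is a body force. Two assumptions are in force throughout.

**(S1)** $\Omega$ is either $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ or $\mathbb R^3$.

**(S2)** $\operatorname{div}y_0=0$, and $y_0\in H^k(\Omega)$ for every $k$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Let $L^2_\sigma$ be the subspace of divergence-free fields and $P$ the orthogonal projection onto it. The gradient part of a force only changes the pressure, so we take controls in $\mathscr U=L^2(0,\infty;L^2_\sigma)$. Then $p=-\Delta^{-1}\operatorname{div}\operatorname{div}(y\otimes y)$. Put

$$W(\tau)=H^1(0,\tau;L^2_\sigma)\cap L^2(0,\tau;H^2)\subset C([0,\tau];H^1).$$

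By the classical theory (see [23]), each $u\in\mathscr U$ determines a maximal time $T(u)\in(0,\infty]$ and a unique solution $y$ that lies in $W(\tau)$ for all $\tau<T(u)$. If $T=T(u)$ is finite, then $\|y(t)\|_{H^1}\to\infty$ as $t\to T^-$, while the energy estimate gives

$$y\in L^\infty(0,T;L^2)\cap L^2(0,T;H^1)\subset L^4(0,T;L^3),\qquad p\in L^{3/2}((0,T)\times\Omega).\tag{1.2}$$

We then call a point *regular* if it lies in an open ball $B$ with $y\in L^\infty(0,T;H^1(B))\cap L^2(0,T;H^2(B))$. The remaining points form the *singular set* $S(u)$. Values of $u$ after $T(u)$ play no role and are taken to be zero.

For a budget $E>0$, denote

$$J(u)=\frac12\int_0^{T(u)}\|u(t)\|^2\,dt,\qquad \mathscr P_{ad}(E)=\big\{(T(u),y,u)\ \big|\ u\in\mathscr U,\ T(u)<\infty,\ J(u)\le E\big\}.$$

**Problem (T).** Find $(\bar t,\bar y,\bar u)\in\mathscr P_{ad}(E)$ such that

$$\bar t=T^*(E):=\inf_{(T,y,u)\in\mathscr P_{ad}(E)}T.$$

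A solution of this problem is called an *optimal triple*.

**Remark 1.1.** Admissible triples exist. By [20] (see also Lei and Ren [14]), there is a force $f\in C_c^\infty((0,\infty)\times\mathbb R^3)$ for which the solution starting from rest is smooth for $t<1$ and becomes unbounded as $t\to1$, with velocity and pressure supported in a fixed compact set. Thus $T(Pf)=1$. After rescaling, this solution fits into the torus. Any $y_0$ can first be brought to rest at finite cost, along the path $(1-t)y_0$. Hence $\mathscr P_{ad}(E)\neq\emptyset$ for all large $E$. No other property of the construction is used in our proofs.

Optimal blowup times for ordinary differential equations were studied by Barron and Liu [4], Lin and Wang [16], and Lou and Wang [18], and optimal quenching times by Lin [15]. Our starting point is the paper of Lou, Wen and Xu [19]. They treat blowup as arrival at a target where the dynamics is singular, and they leave the manner of arrival unrestricted. In this generality they prove the maximum principle for one optimal relaxed control, and they expect it for all. They confirm this expectation for two model systems by means of monotonicity. In their blowup example, the adjoint state tends to zero at the terminal time.

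For (1.1) such a point of view is forced on us, since there is neither a comparison principle nor a classification of singularities. Optimal control of the Navier–Stokes equations with regular targets is treated in [2] and [9]. The optimality system obtained below is known in physics as the instanton system; see [22] for its use with large but finite vorticity. The density of forces that produce blowup is studied in [6].

The closest extremal problem is that of Rusin and Šverák [21]. They proved that, if unforced blowup occurs, then there are blowup data of least $\dot H^{1/2}$ norm. Their theorem does not determine the singular set of an extremal solution. In general, the singular set has zero length by the theorem of Caffarelli, Kohn and Nirenberg [5], which Kukavica [12] extended to $L^2$ forces. Finiteness of the singular set is known under additional scale-invariant bounds; see, for example, [7].

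Our aim is to find out what optimality alone says about the singularity. We prove the following.

* Optimal triples exist on $\mathbb T^3$ whenever $\mathscr P_{ad}(E)\ne\emptyset$, and on $\mathbb R^3$ for every $E$ when $y_0=0$ (Theorems 2.3 and 2.4).
* Every optimal triple satisfies the maximum principle and a transversality condition (Theorem 4.2).
* **If $y_0=0$, every optimal triple has exactly one singular point.** For general $y_0$, this holds for all $E$ outside a set of Hausdorff dimension at most $1/2$. In these cases the optimal force is singular at the same space-time point and nowhere else (Theorem 5.2).
* On $\mathbb R^3$ with $y_0=0$, nearly optimal forces have singular sets of small diameter (Theorem 6.1).

The third statement is the main one. It fails without optimality: sums of disjoint translates of the solution in Remark 1.1 have any finite number of singular points. We know of no earlier theorem that determines the singular set of an extremal Navier–Stokes blowup.

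The proof is an exchange argument. Delaying the whole flow by a time $h$ saves the amount $\mu h+O(h^2)$ of the budget, where $\mu$ is the value of the Hamiltonian. If there are two singular points, we cut the flow and its delayed copy along a regular shell that separates them, and exchange the pieces. Both new flows still blow up on time, and together they keep the saving. When $\mu>0$, one of them is therefore too cheap.

The obstacle is the pressure. Through it the singularities act on each other instantaneously, and it is not known to be even continuous up to the blowup time. We remove it by a correction of the velocity.

Exchange arguments are classical in Aubry–Mather theory [1]. Absorbing the time integral of the pressure into the velocity is the idea behind gauge variables [8] and Wolf's local pressure [24]. We stress that our constraint is an integral one, unlike the pointwise constraint in [19], and that the force acts on all of $\Omega$. The proof uses both features.

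Section 2 deals with existence and Section 3 with the singular set of an arbitrary control. Section 4 gives the maximum principle. The main theorem is proved in Section 5 and is applied in Section 6 to a fluid at rest in the whole space.

## 2. Existence of Optimal Controls.

### 2.1. Perturbation lemmas.

Denote $N(v)=v_t-\Delta v+P(v\cdot\nabla v)$, so that the equation in (1.1) reads $N(y)=u$. We abbreviate $L^q(0,\tau;X)$ to $L^qX$ when the interval is clear. Note that

$$\|v\cdot\nabla w\|_{L^2L^2}\le\|v\|_{L^\infty L^3}\|\nabla w\|_{L^2L^6}\le C\|v\|_{W(\tau)}\|w\|_{W(\tau)}.\tag{2.1}$$

**Lemma 2.1.** *Let $v_k$ be bounded in $W(\tau)$, with $v_k(0)=y_0$ and $N(v_k)-u_k\to0$ in $L^2(0,\tau;L^2)$. Then $T(u_k)>\tau$ for large $k$, and the states $y_k$ of $u_k$ satisfy $y_k-v_k\to0$ in $W(\tau)$.*

*Proof.* Test the equation for $d=y_k-v_k$ with $d-\Delta d$. This gives

$$\frac d{dt}\|d\|_{H^1}^2+\|d\|_{H^2}^2\le C\big(1+\|v_k\|_{H^2}^2+\|d\|_{H^1}^4\big)\|d\|_{H^1}^2+C\|N(v_k)-u_k\|^2 .$$

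Since $d(0)=0$, Gronwall's inequality and a continuity argument show that $y_k$ exists on $[0,\tau]$ for large $k$, and that $d\to0$ in $L^\infty H^1\cap L^2H^2$. The equation then gives $d_t\to0$ in $L^2L^2$. $\square$

**Lemma 2.2.** *Let $z_k\rightharpoonup0$ in $W(\tau)$.*

*(i) For each $v\in W(\tau)$, both $v\cdot\nabla z_k$ and $z_k\cdot\nabla v$ tend to zero in $L^2L^2$.*

*(ii) If $\Omega=\mathbb T^3$, or if $z_k(\cdot,\cdot+x_k)\rightharpoonup0$ for every sequence $x_k\in\mathbb R^3$, then $z_k\cdot\nabla z_k\to0$ in $L^2L^2$.*

*Proof.* By the Aubin–Lions lemma, $z_k\to0$ in $L^2(0,\tau;H^1(K))\cap C([0,\tau];L^3(K))$ for every cube $K$. To get (i), approximate $v$ in $C([0,\tau];L^3)$, and $\nabla v$ in $L^2L^6$, by bounded fields with compact support, and use (2.1).

In (ii), the supremum $m_k$ of $\|z_k(t)\|_{L^3(K)}$ over all $t$ and all unit cubes $K$ tends to zero. Summing the Sobolev inequality over cubes gives $\|z_k(t)\|_{L^3}^3\le Cm_k\|z_k(t)\|_{H^1}^2$. Now apply (2.1). $\square$

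### 2.2. Existence of optimal triples.

**Theorem 2.3.** *Let $\Omega=\mathbb T^3$ and $\mathscr P_{ad}(E)\neq\emptyset$. Then Problem (T) admits an optimal triple.*

*Proof.* Take a minimizing sequence with $u_k\rightharpoonup u$ in $\mathscr U$. Then $J(u)\le E$. Let $y$ be the state of $u$, let $\tau<T(u)$, and solve $\partial_tz_k-\Delta z_k=u_k-u$ with $z_k(0)=0$. Then $z_k\rightharpoonup0$ in $W(\tau)$. By Lemma 2.2, Lemma 2.1 applies to $v_k=y+z_k$. Hence $T(u_k)>\tau$ for large $k$, and so $T(u)\le T^*(E)$. $\square$

On $\mathbb R^3$ with $y_0=0$, the control $u_\lambda(t,x)=\lambda^3u(\lambda^2t,\lambda x)$ satisfies

$$T(u_\lambda)=\lambda^{-2}T(u),\qquad J(u_\lambda)=\lambda J(u).\tag{2.2}$$

This leads to the constant

$$c_*=\inf\big\{J(u)\,T(u)^{1/2}\ \big|\ T(u)<\infty\big\},$$

which is finite by Remark 1.1. The next proof follows the concentration-compactness scheme of [17] and [11].

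**Theorem 2.4.** *Let $\Omega=\mathbb R^3$ and $y_0=0$. Then $c_*>0$. Every sequence with $T(u_k)=1$ and $J(u_k)\to c_*$ has a subsequence that converges in $L^2(0,1;L^2)$, after translations in space, to a control $\bar u$ with $T(\bar u)=1$ and $J(\bar u)=c_*$. Consequently, Problem (T) admits an optimal triple for every $E>0$, and $T^*(E)=(c_*/E)^2$.*

*Proof.* For $u\in L^2(0,1;L^2_\sigma)$, put $I(u)=\frac12\int_0^1\|u\|^2dt$. Put $\Phi(u)=\|y\|_{W(1)}$ if $T(u)>1$, and $\Phi(u)=\infty$ otherwise. Let $c_0$ be the supremum of those $c$ for which $\Phi$ is bounded on $\{I\le c\}$. Lemma 2.1 with $v_k=0$ gives $c_0>0$, and (2.2) gives $c_0\le c_*$.

Consider any sequence with $\limsup I(u_k)\le c_0$ and $\Phi(u_k)\to\infty$. Such sequences exist by the definition of $c_0$.

Suppose that every sequence of translates of $u_k$ tends weakly to zero. Then the solutions of $\partial_tv_k-\Delta v_k=u_k$, $v_k(0)=0$, satisfy the hypotheses of Lemma 2.1, by Lemma 2.2(ii). So $\Phi(u_k)$ is bounded for large $k$, which is false. After translating and passing to a subsequence, we therefore have $u_k\rightharpoonup\bar u\ne0$.

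Now $\limsup I(u_k-\bar u)\le c_0-I(\bar u)<c_0$. Hence the states $z_k$ of $u_k-\bar u$ are bounded in $W(1)$ for large $k$. By local compactness, each of their weak limit points solves (1.1) with zero data and zero force. Thus $z_k\rightharpoonup0$.

If $T(\bar u)>1$, let $\bar y$ be the state of $\bar u$. Lemma 2.2(i) then allows us to apply Lemma 2.1 to $\bar y+z_k$, and again $\Phi(u_k)$ is bounded for large $k$. Therefore $T(\bar u)\le1$, and

$$c_*\le J(\bar u)T(\bar u)^{1/2}\le I(\bar u)\le c_0\le c_* .$$

So $c_0=c_*$, $T(\bar u)=1$ and $I(u_k)\to I(\bar u)$. In particular the convergence is strong. Since $c_0=c_*$, the argument applies to the sequences in the statement. The last assertion follows from (2.2). $\square$

## 3. The Singular Set.

In this section $u$ is any control with $T=T(u)<\infty$. We need partial regularity at time $T$ for a force that is only square integrable. This is essentially the result of [12]. We derive the form that we use from the following theorem.

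**Theorem A** (Jia and Šverák [10, Theorem 2.1], with $m=10$). *There are $\varepsilon_0,C>0$ with the following property. Let $\operatorname{div}b=0$, and let $(v,q)$ be a suitable weak solution, that is, a finite-energy solution obeying the local energy inequality, of*

$$v_t-\Delta v+b\cdot\nabla v+v\cdot\nabla b+v\cdot\nabla v+\nabla q=0,\qquad\operatorname{div}v=0$$

*in $(-1,0)\times B_1$. If $\|v\|_{L^3}+\|q\|_{L^{3/2}}+\|b\|_{L^{10}}\le\varepsilon_0$ on this cylinder, then $|v|\le C$ on $(-\frac14,0)\times B_{1/2}$.*

For $x_0\in\Omega$ and $0<r\le\min(1,\sqrt T)$, let $Q_r=(T-r^2,T)\times B_r(x_0)$ and

$$\mathsf A(r)=\sup_{T-r^2<t<T}\frac1r\int_{B_r(x_0)}|y|^2,\qquad \mathsf G(r)=\frac1r\iint_{Q_r}|\nabla y|^2,$$

$$\mathsf C(r)=\frac1{r^2}\iint_{Q_r}|y|^3,\qquad \mathsf D(r)=\frac1{r^2}\iint_{Q_r}|p|^{3/2}.$$

**Lemma 3.1.** *(i) Suppose that $|y|\le M+|b|$ on $(t_0,T)\times O$, where $O$ is open, $M$ is a constant and $b\in L^\infty(t_0,T;H^1)$. Then $\zeta y\in L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$ for every smooth $\zeta(x)$ that is supported in $O$ and is bounded together with its derivatives.*

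*(ii) There is an absolute constant $\varepsilon_1>0$ such that, if*

$$\mathsf C(r)+\mathsf D(r)+rJ(u)<\varepsilon_1,\tag{3.1}$$

*then $|y|\le C/r+|b|$ on $Q_{r/2}$. Here $b\in L^\infty(T-r^2,T;H^1)$ does not depend on $x_0$. In particular, $B_{r/2}(x_0)\cap S(u)=\emptyset$.*

*Proof.* (i) The vorticity $\omega=\operatorname{curl}y$ satisfies $\omega_t-\Delta\omega=\operatorname{curl}(u+y\times\omega)$. Test this with $\zeta^2\omega$. For every $\varepsilon>0$,

$$\|\zeta\, y\times\omega\|\le M\|\zeta\omega\|+\|b\|_{L^6}\|\zeta\omega\|_{L^3}\le\varepsilon\|\nabla(\zeta\omega)\|+C_\varepsilon\|\zeta\omega\|.$$

We obtain

$$\frac d{dt}\|\zeta\omega\|^2+\|\nabla(\zeta\omega)\|^2\le C(\|\omega\|^2+\|u\|^2),\qquad t_0<t<T.$$

By (1.2), the right side is integrable. Hence $\operatorname{curl}(\zeta y)$ and $\operatorname{div}(\zeta y)$ belong to $L^\infty L^2\cap L^2H^1$, which proves (i).

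(ii) Let $(b,p_b)$ solve the Navier–Stokes system with force $u$ and $b(T-r^2)=0$. Use the differential inequality in the proof of Lemma 2.1, with $v_k=0$. Since $r^2J(u)^2$ is small, $b$ exists on $[T-r^2,T]$, and its norm in $L^\infty H^1\cap L^2H^2$ is at most $CJ(u)^{1/2}$. Thus

$$\|b\|_{L^{10}}^2+\|p_b\|_{L^5}\le CJ(u)\quad\text{on }(T-r^2,T)\times\Omega .$$

The pair $(y-b,p-p_b)$ solves the system in Theorem A. It is suitable, because it has finite energy and is a strong solution before time $T$. Rescale $Q_r$ to the unit cylinder by the Navier–Stokes scaling. The bound above then becomes $CrJ(u)$. So Theorem A applies when $\varepsilon_1$ is small. $\square$

**Lemma 3.2.** *The set $S(u)$ is nonempty and compact, and its one-dimensional Hausdorff measure is zero. If $\Omega=\mathbb R^3$, then $y\in L^\infty H^1\cap L^2H^2$ outside some ball.*

*Proof.* On $\mathbb R^3$, fix $r$ with $rJ(u)<\varepsilon_1/2$. By (1.2), condition (3.1) holds for all large $|x_0|$. The last assertion therefore follows from Lemma 3.1. On either domain, $S(u)$ is thus compact. It is nonempty, since otherwise $y\in L^\infty(0,T;H^1)$.

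We claim that $x_0$ is regular if $\mathsf G(r)\to0$ as $r\to0$. We use the standard iteration (see [13]). For $0<\kappa\le\frac12$, with the quantities on the right evaluated at $r$,

$$
\begin{aligned}
\mathsf C(\kappa r)&\le c\kappa^3\mathsf A^{3/2}+c\kappa^{-2}(\mathsf{AG})^{3/4},\\
\mathsf D(\kappa r)&\le c\kappa\,\mathsf D+c\kappa^{-2}(\mathsf{AG})^{3/4},\\
\mathsf A(r/2)&\le c\,\mathsf C^{2/3}+c\,\mathsf C^{1/3}\big(\mathsf D^{2/3}+(\mathsf{AG})^{1/2}+(rJ(u))^{1/2}\big).
\end{aligned}\tag{3.2}
$$

To see these, let $\tilde y$ be $y$ minus its mean over $B_r(x_0)$. The first inequality follows from $\iint_{Q_r}|\tilde y|^3\le cr^2(\mathsf{AG})^{3/4}$. For the second, split $p$ into a singular integral of $\mathbf 1_{B_r}\tilde y\otimes\tilde y$ and a function harmonic in $B_r(x_0)$. The third is the local energy identity, in which the mean of $|y|^2$ is subtracted in the cubic term.

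Put $\Psi=\mathsf A^{3/2}+\mathsf D^2$. Apply the third inequality at radius $\kappa r$, insert the first two, and use Young's inequality. The result is

$$\Psi(\kappa r/2)\le\big(c\kappa^2+c_\kappa\mathsf G(r)^{3/2}\big)\Psi(r)+c_\kappa\big(\mathsf G(r)+rJ(u)\big)^{3/2}.$$

Fix $\kappa$ with $c\kappa^2\le\frac14$. If $\mathsf G(r)\to0$, then $\Psi(r_j)\to0$ along $r_j=(\kappa/2)^jr_0$. By (3.2), condition (3.1) holds at radius $r_j/2$ for large $j$. This proves the claim.

Finally, fix $\delta,\eta>0$. By Vitali's lemma, the set where $\limsup_{r\to0}\mathsf G(r)>\delta$ is covered by balls of radii $5r_i$, with $r_i<\eta$ and

$$\sum_i r_i\le\frac1\delta\int_{T-\eta^2}^T\|\nabla y\|^2dt .$$

The right side tends to zero with $\eta$, so this set has zero length. Take the union over $\delta=1/j$. $\square$

## 4. Maximum Principle for Every Optimal Control.

We first compute the cost of changing the blowup time. Let $T=T(u)<\infty$, $\tau=T/2$ and $|h|<\tau/2$. Define

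$$\theta_h(t)=\begin{cases}\dfrac{\tau t}{\tau+h},&0\le t\le\tau+h,\\[2mm] t-h,&\tau+h\le t<T+h.\end{cases}$$

Then $y^h=y\circ\theta_h$ solves (1.1) with pressure $p\circ\theta_h$ and control

$$u^h=u\circ\theta_h+(\theta_h'-1)\,y_t\circ\theta_h .$$

**Lemma 4.1.** *We have $T(u^h)=T+h$ and*

$$J(u^h)=J(u)-\mu h+O(h^2),\qquad \mu=\frac1\tau\int_0^\tau\Big(\langle u,y_t\rangle-\frac12\|u\|^2\Big)dt.\tag{4.1}$$

*If $(T,y,u)$ is an optimal triple, then $J(u)=E$, $\mu\ge0$, and*

$$J(v)\ge E\quad\text{for every control } v \text{ with } T(v)\le T.\tag{4.2}$$

*Proof.* The identity for $T(u^h)$ is clear. The interval $[0,\tau+h]$ contributes

$$\frac{\tau+h}{2\tau}\int_0^\tau\Big\|u-\frac h{\tau+h}y_t\Big\|^2dt$$

to $J(u^h)$, and the remaining contribution does not depend on $h$. This gives (4.1).

If $T(v)\le T$ and $J(v)<E$, then for small $h<0$ the control $v^h$ is admissible and blows up before $T$. This proves (4.2), and hence $J(u)=E$. Taking $v=u^h$ with $h<0$ gives $\mu\ge0$. $\square$

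By a *spatial cutoff* for $u$ we mean a function $\zeta\in C^\infty(\Omega)$ that vanishes near $S(u)$ and, if $\Omega=\mathbb R^3$, equals $1$ outside a bounded set. Define the Hamiltonian

$$\mathcal H(y,\psi,v)=\langle\psi,\Delta y-y\cdot\nabla y+v\rangle-\tfrac12\|v\|^2 .$$

**Theorem 4.2.** *Let $(\bar t,\bar y,\bar u)$ be any optimal triple of Problem (T), with pressure $\bar p$.*

*(i) There is a nontrivial solution $\psi\in L^2(0,\bar t;L^2_\sigma)\cap C([0,\bar t\,];H^{-3})$ of*

$$-\psi_t-\Delta\psi=P\Big(\bar y\cdot\nabla\psi-\sum_j\psi_j\nabla\bar y_j\Big),\qquad\psi(\bar t\,)=0,\tag{4.3}$$

*such that $\bar u=\psi$. Equivalently,*

$$\mathcal H(\bar y(t),\psi(t),\bar u(t))=\max_{v\in L^2_\sigma}\mathcal H(\bar y(t),\psi(t),v),\qquad\text{a.e. }t\in[0,\bar t\,).\tag{4.4}$$

*(ii) For every $k$ we have $\bar y,\psi\in C^\infty([0,\bar t\,);H^k)$. For every $k$ and every spatial cutoff $\zeta$,*

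$$\zeta\bar y,\ \zeta\psi\in C([0,\bar t\,];H^k),\qquad\zeta\bar p,\ \zeta\bar y_t\in L^\infty(0,\bar t;H^k).\tag{4.5}$$

*(iii) We have $\psi(t)\ne0$ for every $t\in[0,\bar t\,)$. The quantity (4.4) is constant in $t$, and it equals the number $\mu$ in (4.1).*

*Proof.* We drop the bars and write $T$ for $\bar t$.

**I.** Let $z$ be divergence free, with $z(0)=0$ and $z\in C^1([0,T];H^k)$ for all $k$. The field $y+\varepsilon z$ is the state of the control

$$u+\varepsilon\big(z_t-\Delta z+P(y\cdot\nabla z+z\cdot\nabla y)\big)+\varepsilon^2P(z\cdot\nabla z).$$

By (1.2) this control belongs to $L^2(0,T;L^2_\sigma)$, and its blowup time is $T$. By Lemma 4.1, its cost is least at $\varepsilon=0$. Hence $\psi:=u$ satisfies

$$\int_0^T\langle\psi,z_t-\Delta z+y\cdot\nabla z+z\cdot\nabla y\rangle\,dt=0.\tag{4.6}$$

This gives the equation in (4.3), where $y\cdot\nabla\psi$ is read in divergence form. Its right side lies in $L^1(0,T;H^{-3})$, so $\psi\in W^{1,1}(0,T;H^{-3})$. Since $z(T)$ is arbitrary in (4.6), we get $\psi(T)=0$. Finally, $\psi\not\equiv0$ because $J(u)=E>0$.

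**II.** Fix one of two families of cutoffs: the spatial cutoffs, or the functions $\zeta(t)\in C^\infty([0,T])$ that vanish near $T$. Write $v\in L^qH^s_{loc}$ if $\zeta v\in L^q(0,T;H^s)$ for every $\zeta$ in the family.

We use the following linear fact. Suppose that $v\in C([0,T];H^{-3})\cap L^2H^{\sigma+1}_{loc}$ solves

$$v_t-\Delta v=PF,\qquad v(0)\in\bigcap_kH^k,\qquad F\in L^1H^{-3}\cap L^2H^\sigma_{loc}.$$

Then, for every $\zeta$ in the family,

$$\zeta v\in C([0,T];H^{\sigma+1})\cap L^2H^{\sigma+2}.\tag{4.7}$$

Indeed, choose $\tilde\zeta$ in the family with $\tilde\zeta=1$ near $\operatorname{supp}\zeta$. Then

$$(\partial_t-\Delta)(\zeta v)=\zeta P\big((1-\tilde\zeta)F\big)+\zeta P(\tilde\zeta F)+(\zeta_t-\Delta\zeta)v-2\nabla\zeta\cdot\nabla v .$$

For temporal cutoffs the first term on the right vanishes. For spatial cutoffs it lies in $L^1H^k$ for all $k$, because the supports of $\zeta$ and $1-\tilde\zeta$ are a positive distance apart and $P$ is a singular integral operator with a kernel smooth off the origin. The other terms lie in $L^2H^\sigma$. The energy estimate for the heat equation now gives (4.7). The same fact holds with time reversed.

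We prove by induction that, for $s=0,\frac14,\frac12,\dots$,

$$y\in L^\infty H^{1+s}_{loc}\cap L^2H^{2+s}_{loc},\qquad\psi\in L^2H^s_{loc}.\tag{4.8}$$

For $s=0$ this follows from the definitions and Lemma 3.2. In three dimensions, multiplication maps $H^\alpha\times H^\beta$ into $H^\gamma$ whenever $\alpha,\beta\ge0$, $\gamma\le\min(\alpha,\beta)$ and $\gamma<\alpha+\beta-\frac32$. So (4.8) implies

$$\psi\otimes y\in L^2H^{s-3/4}_{loc},\qquad\psi_j\nabla y_j\in L^2H^{s-7/4}_{loc},\qquad y\cdot\nabla y\in L^2H^{s+1/4}_{loc}.$$

Apply (4.7) to (4.3), backward from $\psi(T)=0$, with $\sigma=s-\frac74$. This gives $\psi\in L^2H^{s+1/4}_{loc}$. Next apply (4.7) to $y_t-\Delta y=P(\psi-y\cdot\nabla y)$, with $\sigma=s+\frac14$. We obtain (4.8) with $s+\frac14$ in place of $s$.

Thus $\zeta y,\zeta\psi\in C([0,T];H^k)$ for all $k$ and for both families. Smoothness in time on $[0,T)$ follows from the equations.

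For spatial cutoffs, we have $y\otimes y\in L^\infty L^1\cap L^\infty H^k_{loc}$. Splitting $y\otimes y$ with $\tilde\zeta$ as above gives $\zeta p\in L^\infty H^k$. The bound for $\zeta y_t$ then follows from (1.1).

**III.** On each interval $[0,t_1]$ with $t_1<T$, we have $\|\psi_t+\Delta\psi\|\le C\|\psi\|_{H^1}$. A solution of this inequality that vanishes at one time vanishes at all times. In one direction this is the energy estimate, and in the other it is backward uniqueness [3]. Hence $\psi(t)\neq0$ for $t<T$.

The value of the Hamiltonian is

$$\langle\psi,\Delta y-y\cdot\nabla y\rangle+\tfrac12\|\psi\|^2=\langle u,y_t\rangle-\tfrac12\|u\|^2.\tag{4.9}$$

The derivative of the left side is

$$\langle\psi_t,y_t\rangle+\langle\psi,\Delta y_t-y\cdot\nabla y_t-y_t\cdot\nabla y\rangle,$$

which vanishes by (4.3). Comparison with (4.1) shows that the constant is $\mu$. $\square$

The multiplier $\mu$ is the price of time in units of the budget. We next show that it rarely vanishes.

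**Proposition 4.3.** *Let $\mathcal N(y_0)$ be the set of budgets $E>0$ for which some optimal triple has $\mu=0$. Then $\mathcal N(0)=\emptyset$. For every $y_0$, the Hausdorff dimension of $\mathcal N(y_0)$ is at most $1/2$.*

*Proof.* If $y_0=0$, then (4.9) at $t=0$ gives $\mu=\frac12\|\psi(0)\|^2>0$.

Let $E\in\mathcal N(y_0)$. By (4.1), there is $C>0$ such that $T^*(E+Ch^2)\le T^*(E)-h$ for all small $h>0$. Hence $E$ lies in one of the sets

$$\mathcal N_j=\Big\{E\ \Big|\ T^*(E)\le j,\quad T^*(E)-T^*(E+\delta)\ge\frac{\sqrt\delta}{j}\ \text{ for }0<\delta\le\frac1j\Big\},\qquad j\ge1 .$$

The function $T^*$ is nonnegative and nonincreasing. So, for $\delta\le1/j$, a $\delta$-separated subset of $\mathcal N_j$ has at most $j^2\delta^{-1/2}$ points. Each $\mathcal N_j$ therefore has dimension at most $1/2$, and so does their union. $\square$

## 5. Single Point Blowup for Optimal Triples.

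The following exchange lemma is the key step.

**Lemma 5.1.** *Let $(T,y,u)$ be an optimal triple, and suppose that $S(u)$ contains two distinct points. Then, for all small $h>0$, there are controls $u_1,u_2$ such that*

$$T(u_1)=T(u_2)=T,\qquad J(u_1)+J(u_2)\le J(u)+J(u^h)+o(h).\tag{5.1}$$

*Proof.* All space-time norms are taken over $(0,T)$, and all constants are independent of $h$.

**I. A regular shell.** Let $x_1\neq x_2$ belong to $S(u)$. By Lemma 3.2, the image of $S(u)$ under $x\mapsto\operatorname{dist}(x,x_1)$ is a compact null subset of $\mathbb R$. Hence it misses an interval $[\varrho_1,\varrho_2]$ with $0<\varrho_1<\varrho_2<\operatorname{dist}(x_2,x_1)$.

Choose $\chi\in C^\infty(\Omega;[0,1])$ with $\chi=0$ where $\operatorname{dist}(x,x_1)\le\varrho_1$ and $\chi=1$ where $\operatorname{dist}(x,x_1)\ge\varrho_2$. Then $\nabla\chi$ and $\chi(1-\chi)$ are supported in the compact set

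$$K=\{x\mid\varrho_1\le\operatorname{dist}(x,x_1)\le\varrho_2\},$$

which does not meet $S(u)$. By (4.5), the functions $y$, $y_t$, $p$ and all their spatial derivatives are bounded on $(0,T)\times K$.

**II. The two new flows.** Write $\theta=\theta_h$, and on $[0,T)$ define

$$w=y^h-y,\qquad g=u^h-u,\qquad\pi(t)=\int_0^t\big(p(\theta(s))-p(s)\big)\,ds .$$

Subtracting the equations for $y^h$ and $y$ gives

$$w_t+\nabla\pi_t-\Delta w+y^h\cdot\nabla y^h-y\cdot\nabla y=g.\tag{5.2}$$

We have $0\le t-\theta(t)\le h$ and $|1-\theta'|\le Ch$. Moreover,

$$w(t)=-\int_{\theta(t)}^ty_t\,ds,\qquad\pi(t)=\int_0^t(1-\theta')\,p\circ\theta\,ds-\int_{\theta(t)}^tp\,ds .$$

By Step I, for every $k\geq 0$,

$$|\nabla^kw|+|\nabla^k\pi|\le C_kh\quad\text{on }(0,T)\times K.\tag{5.3}$$

On the whole of $\Omega$ we use only that

$$\|w\|_{L^2H^1}+\|g\|_{L^2L^2}\to0\quad\text{as }h\to0.\tag{5.4}$$

This follows by approximating $y\in L^2H^1$ and $u\in L^2L^2$ with functions continuous in time. The extra term $(\theta'-1)y_t\circ\theta$ in $g$ is $O(h)$, since it involves $y_t$ only on $[0,T/2]$.

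Now set

$$Z=P(\chi w-\pi\nabla\chi),\qquad Y_1=y+Z,\qquad Y_2=y^h-Z .$$

Since $\operatorname{div}(\chi w)=w\cdot\nabla\chi$, we have

$$Z=\chi w+\xi,\qquad\xi=-P(\pi\nabla\chi)-\nabla\Delta^{-1}(w\cdot\nabla\chi).$$

Both $\pi\nabla\chi$ and $w\cdot\nabla\chi$ are supported in $K$. So (5.3) gives

$$\|\xi\|_{L^\infty H^k}\le C_kh\quad\text{for every }k.\tag{5.5}$$

On $\mathbb R^3$, we have used here that $\nabla\Delta^{-1}$ maps $L^{6/5}$ into $L^2$. We can write

$$Y_1=y+\chi w+\xi,\qquad Y_2=y+(1-\chi)w-\xi.\tag{5.6}$$

Both fields start at $y_0$ and belong to $W(t_1)$ for every $t_1<T$. Define $u_i=N(Y_i)$.

**III. Their forces.** Since $P\nabla(\chi\pi_t)=0$, we have

$$Z_t=P\big(\chi(w_t+\nabla\pi_t)\big).$$

The combination in parentheses is exactly the one in (5.2). Therefore

$$Z_t-\Delta Z=P\Big(\chi g-\chi\big(y^h\cdot\nabla y^h-y\cdot\nabla y\big)+\Gamma\Big),$$

where

$$\Gamma=\Delta(\pi\nabla\chi)-2\nabla\chi\cdot\nabla w-w\Delta\chi .$$

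It follows that

$$u_1=P(u+\chi g+R_1),\qquad u_2=P(u+(1-\chi)g+R_2),\tag{5.7}$$

with

$$
\begin{aligned}
R_1&=\Gamma+Y_1\cdot\nabla Y_1-(1-\chi)\,y\cdot\nabla y-\chi\,y^h\cdot\nabla y^h,\\
R_2&=-\Gamma+Y_2\cdot\nabla Y_2-\chi\,y\cdot\nabla y-(1-\chi)\,y^h\cdot\nabla y^h .
\end{aligned}
$$

Put

$$R=\Gamma+(y\cdot\nabla\chi)w+\xi\cdot\nabla y+y\cdot\nabla\xi .$$

The first two terms are supported in $K$ and are $O(h)$ by (5.3). The last two extend over the singular set. There we use (5.5) and the finiteness of the dissipation:

$$\|\xi\cdot\nabla y+y\cdot\nabla\xi\|_{L^2L^2}\le C\|\xi\|_{L^\infty W^{1,\infty}}\|y\|_{L^2H^1}\le Ch .$$

Inserting (5.6) and $y^h=y+w$ into $R_1$ and $R_2$, we find

$$
\begin{aligned}
R_1-R={}&\chi(w\cdot\nabla\chi)w-\chi(1-\chi)\,w\cdot\nabla w\\
&+\xi\cdot\nabla(\chi w)+\chi w\cdot\nabla\xi+\xi\cdot\nabla\xi,\\
R_2+R={}&-(1-\chi)(w\cdot\nabla\chi)w-\chi(1-\chi)\,w\cdot\nabla w\\
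&-\xi\cdot\nabla\big((1-\chi)w\big)-(1-\chi)w\cdot\nabla\xi+\xi\cdot\nabla\xi .
\end{aligned}
$$

In each formula, the first two terms are supported in $K$ and are $O(h^2)$. The next two have $L^2L^2$ norm at most $Ch\|w\|_{L^2H^1}$, which is $o(h)$ by (5.4). The last is $O(h^2)$. Hence, in $L^2L^2$,

$$R=O(h),\qquad R_1=R+o(h),\qquad R_2=-R+o(h).\tag{5.8}$$

In particular, $u_i\in L^2(0,T;L^2_\sigma)$, and $Y_i$ is its state on $[0,T)$. Near $x_1$ we have $Y_1=y+\xi$, and near $x_2$ we have $Y_2=y-\xi$. These points are singular for $y$, so by (5.5) neither $Y_1$ nor $Y_2$ belongs to $W(T)$. Thus $T(u_1)=T(u_2)=T$.

**IV. Their cost.** Let $f_1=u+\chi g$ and $f_2=u+(1-\chi)g$. Pointwise,

$$|f_1|^2+|f_2|^2=|u|^2+|u^h|^2-2\chi(1-\chi)|g|^2,\qquad f_1-f_2=(2\chi-1)g .$$

The projection $P$ does not increase the $L^2$ norm. So (5.7) and (5.8) give

$$J(u_1)+J(u_2)\le\frac12\int_0^T\big(\|u\|^2+\|u^h\|^2\big)dt+\int_0^T\langle(2\chi-1)g,R\rangle\,dt+o(h).$$

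The first term on the right is at most $J(u)+J(u^h)$. The second is $o(h)$, by (5.4) and (5.8). This proves (5.1). $\square$

**Theorem 5.2.** *Assume (S1)–(S2). Let $y_0=0$ and $E>0$ or, more generally, let $E\notin\mathcal N(y_0)$. Then, for every optimal triple $(\bar t,\bar y,\bar u)$ of Problem (T), the singular set consists of exactly one point $\bar x$. Moreover, for every small ball $B$ centered at $\bar x$:*

*(i) as $t\to\bar t^{\,-}$, the velocity $\bar y(t)$ converges and $\bar u(t)\to0$ in $H^k(\Omega\setminus\overline B)$, for every $k$;*

*(ii) $\bar y$ is unbounded on $(0,\bar t\,)\times B$, and $\|\bar u(t)\|_{H^3(B)}\to\infty$ as $t\to\bar t^{\,-}$.*

*Proof.* By Lemma 4.1 and Proposition 4.3, we have $\mu>0$. By Lemma 3.2, $S(\bar u)$ is nonempty. If it contained two points, then (4.2), Lemma 5.1 and (4.1) would give

$$2E\le J(u_1)+J(u_2)\le2E-\mu h+o(h),$$

which is false for small $h>0$. Hence $S(\bar u)=\{\bar x\}$.

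Assertion (i) follows from (4.5) and $\psi(\bar t\,)=0$. The velocity is unbounded on $(0,\bar t\,)\times B$ by Lemma 3.1(i) with $b=0$.

Suppose that $\psi(t_j)=\bar u(t_j)$ is bounded in $H^3(B)$ along a sequence $t_j\to\bar t$. By Rellich's theorem, assertion (i) and $\psi(\bar t\,)=0$, we get $\psi(t_j)\to0$ in $H^{11/4}(\Omega)$. This space embeds in $H^2\cap W^{1,\infty}$. On the other hand, integration by parts in (4.9) gives

$$\mu=\langle\Delta\psi,\bar y\rangle+\langle\bar y\cdot\nabla\psi,\bar y\rangle+\tfrac12\|\psi\|^2 .$$

Since $\|\bar y(t)\|$ is bounded, the right side tends to zero along $t_j$. This contradicts $\mu>0$. $\square$

**Remark 5.1.** Under the assumptions of Theorem 5.2, no force that stays bounded in $H^3$ up to the blowup time is optimal. In particular, the smooth forces of Remark 1.1 are not optimal.

**Remark 5.2.** There is no exceptional set when the budget is replaced by a penalty. Let $\alpha>0$, let $y_0$ satisfy (S2), and suppose that $\bar u$ minimizes $T(u)+\alpha J(u)$. By (4.1), $\mu=1/\alpha$, so in particular $\bar u\neq0$. The control $\bar u$ is optimal for Problem (T) with $E=J(\bar u)$. The proof of Theorem 5.2 used the assumption on $y_0$ and $E$ only to get $\mu>0$, so its conclusions hold for $\bar u$.

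## 6. The Fluid at Rest in the Whole Space.

For this particular system, the results above identify the equality case of a sharp inequality. They also give information about forces that are not optimal.

**Theorem 6.1.** *Let $\Omega=\mathbb R^3$ and $y_0=0$. Every control with $T=T(u)<\infty$ satisfies*

$$T^{1/2}\int_0^T\!\!\int_{\mathbb R^3}|u|^2\,dx\,dt\ \ge\ 2c_*>0 .\tag{6.1}$$

*Equality is attained, and in every case of equality $S(u)$ is a single point. Moreover, for each $d>0$ there is $\eta>0$ such that the left side of (6.1) is at least $2c_*+\eta$ whenever $\operatorname{diam}S(u)\ge d\,T^{1/2}$.*

*Proof.* Inequality (6.1) and the attainment of equality follow from Theorem 2.4. A control that gives equality is optimal for the budget $E=J(u)$, so Theorem 5.2 applies to it.

Suppose that the last assertion fails. By (2.2), there are controls with

$$T(u_k)=1,\qquad J(u_k)\to c_*,\qquad\operatorname{diam}S(u_k)\ge d .$$

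By Theorem 2.4, we may assume that $u_k\to\bar u$ in $L^2(0,1;L^2)$, where $\bar u$ is optimal and $T(\bar u)=1$. Let $S(\bar u)=\{\bar x\}$.

By Lemma 2.1, the states $y_k$ converge to $\bar y$ in $W(\tau)$ for each $\tau<1$. By the energy estimate they are bounded in $L^4(0,1;L^3)$. Hence

$$y_k\to\bar y\ \text{ in }L^3((0,1)\times\mathbb R^3),\qquad p_k\to\bar p\ \text{ in }L^{3/2}((0,1)\times\mathbb R^3).\tag{6.2}$$

Fix $r\le1$ with $r\sup_kJ(u_k)<\varepsilon_1/2$. By (6.2), there is $L$ such that (3.1) holds for every $u_k$ at every center $x_0$ with $|x_0-\bar x|\ge L$. So $S(u_k)\subset B_L(\bar x)$.

Now let $d/4\le|x_0-\bar x|\le L$. By (4.5), $\bar y$ and $\bar p$ are bounded near $x_0$. Thus (3.1) holds for $\bar u$ at $x_0$, with some radius $r(x_0)$. By (6.2), it also holds for $u_k$ when $k$ is large, and then $S(u_k)$ misses $B_{r(x_0)/2}(x_0)$.

Finitely many of these balls cover the shell $d/4\le|x-\bar x|\le L$. Hence $S(u_k)\subset B_{d/4}(\bar x)$ for large $k$, which contradicts $\operatorname{diam}S(u_k)\ge d$. $\square$
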